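# Convexifying multilinear inequalities: the limits of envelope relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Richard and Tawarmalani showed that the convex hull of a continuous bilinear knapsack set is obtained by replacing the constraint function with its convex envelope. We determine how far this result extends. A multilinear function on the unit cube has this property for every right-hand side if and only if its vertex values are a constant plus a positive combination of Hamming distances to a concordant sequence of delta-matroids. For nondecreasing functions, these sequences are the chains of matroid quotients. The property is decided by the faces of dimension at most three, and it yields an explicit linear description of the hull. We then prove lower bounds outside this class. For every fixed rational multilinear function that lacks the property, linear optimization over a constraint built from $n$ positively weighted disjoint copies is NP-hard, and the hull can require linear formulations of size $2^{\Omega(n/\log n)}$. For nonnegative coefficients and terms of degree at least $k\ge2$, the worst-case loss of the envelope relaxation is exactly the factor $1+(k-1)^{k-1}/k^k$.

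**Keywords** Multilinear functions · Convex envelopes · Bilinear knapsacks · Delta-matroids · Extended formulations

**Mathematics Subject Classification** 90C26 · 90C57 · 05B35

## 1 Introduction

A nonconvex constraint $f(x)\le d$ is usually relaxed by replacing $f$ with a convex underestimator. Two losses can occur. First, the underestimator may be weaker than the convex envelope. For multilinear functions on a box, whose envelopes are polyhedral [16], this loss has been studied in detail, particularly for McCormick's underestimators [1,11,12]. Second, the sublevel set of the envelope may be larger than the convex hull of the sublevel set of $f$. Such hulls have been constructed by other means for a single quadratic constraint [17] and for permutation-invariant sets [8]. To our knowledge, the multilinear functions for which the second loss never occurs have not been characterized.

A family of such functions appears in the work of Richard and Tawarmalani on nonlinear lifting. To show that they compare their lifted inequalities with the strongest continuous relaxation, they prove [15, Proposition 35] that, for positive data, the convex hull of

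$$RB=\Big\{(x,y)\in[0,1]^{2n}\ \Big|\ \sum_{j=1}^n a_jx_jy_j\le d\Big\}$$

is a sublevel set of the envelope of $\sum_j a_jx_jy_j$. They point out that this is not automatic. They also remark that their argument covers multilinear terms of any degree, provided that no two terms share a variable.

In this paper, we find all multilinear functions for which this conclusion holds at every right-hand side. We call them *exact*. Disjointness of the terms is far from necessary. Every matroid gives an exact function, and the nondecreasing exact functions correspond to weighted chains of matroid quotients. Without monotonicity, delta-matroids take the place of matroids. We then show that compact descriptions of separable constraints stop at the same boundary. If the product $x_jy_j$ in $RB$ is replaced by any fixed rational multilinear function that is not exact, the resulting hulls have no linear or semidefinite formulations of polynomial size. Our results concern the continuous relaxation. We do not classify functions whose relaxation is tight only for particular right-hand sides.

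The closest combinatorial work is that of Cheung et al. [4] on valuated delta-matroids, which are the functions on $\{0,1\}^n$ whose induced subdivisions have edges of Hamming length at most two. They show that this class contains the distance to any delta-matroid and is determined by four-dimensional faces. Exact functions turn out to form a proper subclass, and we borrow an argument of [4] in Lemma 5. Sums of rank functions along chains of matroid quotients were studied by Shioura [18], who proved that they are M$^\natural$-concave. Here we show that exactness forces such a decomposition.

In Sect. 2, we express exactness in terms of the edges of a subdivision and derive a local test. In Sect. 3, we prove the classification and specialize it to monotone functions, bilinear functions and equations. In Sect. 4, we prove the lower bounds. We conclude in Sect. 5.

## 2 A polyhedral view of exactness

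Let $N=\{1,\dots,n\}$, $H=[0,1]^n$ and $V=\{0,1\}^n$. We write $e_i$ for the unit vectors and $\mathbf 1$ for their sum. Two vertices are *neighbors* if they differ in one coordinate, and the segment joining them is a *cube edge*. A *square* is a two-dimensional face of $H$.

Throughout, $f:H\to\mathbb R$ is multilinear, that is, affine in each variable. If $X_1,\dots,X_n$ are independent 0–1 random variables with means $x_1,\dots,x_n$, then

$$f(x)=\mathbb E f(X). \tag{1}$$

We therefore identify a function on $V$ with its multilinear extension. By (1), the convex envelope of $f$ is

$$\check f(x)=\min\Big\{\sum_{v\in V}\lambda_vf(v)\ \Big|\ \sum_v\lambda_vv=x,\ \sum_v\lambda_v=1,\ \lambda\ge0\Big\}.$$

Define $S(f,d)=\{x\in H\mid f(x)\le d\}$ and $R(f,d)=\{x\in H\mid \check f(x)\le d\}$.

**Definition 1** The function $f$ is *exact* if $\operatorname{conv}S(f,d)=R(f,d)$ for every $d\in\mathbb R$.

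For $\alpha\in\mathbb R^n$, let $V_\alpha(f)$ be the set of minimizers of $f(v)-\alpha v$ over $V$. The polytopes $\operatorname{conv}V_\alpha(f)$ are the *cells* of $f$, and the one-dimensional cells are the *edges of $f$*. The cells form a regular subdivision of $H$; see [6]. We use three standard facts.

- **(F1)** The cells cover $H$, faces of cells are cells, and cells intersect in common faces. The function $\check f$ is affine on each cell and equals $f$ on $V$.
- **(F2)** The cells of the restriction of $f$ to a face of $H$ are the cells of $f$ contained in that face.
- **(F3)** If $f(w)-f(v)\ge\alpha(w-v)$ for every edge $[v,w]$ of $f$ at $v$, then $v\in V_\alpha(f)$.

Fact (F3) is the optimality criterion of the simplex method, applied to the epigraph of $\check f$.

The *length* of a segment $[u,v]$ with $u,v\in V$ is the Hamming distance between its ends. The segment is *level* if $f(u)=f(v)$. An edge of $f$ is *bad* if it has length at least two and is not level.

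**Proposition 2** *The function $f$ is exact if and only if it has no bad edge.*

*Proof* Let $[u,v]$ be a bad edge with $f(u)<f(v)$. Choose $\alpha$ with $V_\alpha(f)=\{u,v\}$, and put $\mu=f(u)-\alpha u$. By (1),

$$f(x)-\alpha x\ge\mu\ \text{ on } H,\quad\text{with equality only at } u \text{ and } v. \tag{2}$$

Indeed, equality requires all vertices of the smallest face containing $x$ to lie in $\{u,v\}$, and $u$ and $v$ are not neighbors. Take $f(u)<d<f(v)$. By (2), $\alpha x<d-\mu$ on $S(f,d)$, and hence on its convex hull. The point $z\in[u,v]$ with $\check f(z)=d$ lies in $R(f,d)$ and satisfies $\alpha z=d-\mu$. Thus $f$ is not exact.

Conversely, let $z$ be an extreme point of the polytope $R(f,d)$, and let $C$ be a cell containing $z$. Then $z$ is extreme in $C\cap R(f,d)$, which is the intersection of $C$ with one halfspace. Therefore, either $z\in V$, or

$$z=(1-\lambda)u+\lambda v,\qquad (1-\lambda)f(u)+\lambda f(v)=d,\qquad f(u)<d<f(v) \tag{3}$$

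for an edge $[u,v]$ of $f$. If no edge is bad, then $[u,v]$ is a cube edge, along which $f$ is affine. In both cases $z\in S(f,d)$. □

**Corollary 3** *Exactness is preserved by complementing variables, by restricting to faces, and by taking positive combinations of functions of disjoint sets of variables. If $f$ is exact and $v\in V$ does not minimize $f$, then some neighbor of $v$ has a smaller value.*

*Proof* Complementation is a symmetry of $H$, and restriction is handled by (F2). The cells of a sum in disjoint variables are products of cells, so each of its edges is an edge of one summand with the other variables fixed. For the last claim, (F3) with $\alpha=0$ gives an edge $[v,w]$ with $f(w)<f(v)$. This edge is not level, so it has length one. □

**Example 4** The only edge of $xy$ of length two joins $(1,0)$ and $(0,1)$, and it is level. Hence $\sum_ja_jx_jy_j$ is exact for $a>0$, which is Proposition 35 of [15]. In contrast, $x(y+z)$ has the bad edge $[(0,1,1),(1,0,1)]$. □

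Proposition 2 places no explicit restriction on level edges. We show next that they must nevertheless be short. The first part of the following proof is taken from [4, Proposition 3.1].

**Lemma 5** *Let $n\ge2$ and let $[0,\mathbf 1]$ be an edge of $f$. Let $W$ be the set of $w\in V$ for which $\operatorname{conv}\{0,\mathbf 1,w\}$ is a two-dimensional cell. Then no $\beta\ne0$ with $\beta\mathbf 1=0$ satisfies $\beta w\ge0$ for all $w\in W$. In particular, $W\neq\emptyset$.*

*Proof* Consider a two-dimensional cell containing $[0,\mathbf 1]$, and let $w$ be a third vertex of it. The only other point of $V$ in its plane is $\mathbf 1-w$. This point is not in the cell, because $[w,\mathbf 1-w]$ crosses the face $[0,\mathbf 1]$. The cell is therefore a triangle.

The tangent cone of a polytope along an edge is generated by the two-dimensional faces containing that edge. A vector $\beta$ as in the statement would thus satisfy $\beta x\ge0$ on every cell containing $[0,\mathbf 1]$. This is impossible, since these cells cover a neighborhood of the center of $H$, where $\beta x=0$. □

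**Proposition 6** *Every edge of an exact function has length at most two.*

*Proof* Suppose not. After restricting and complementing, we may assume that $[0,\mathbf 1]$ is an edge and $n\ge3$. This edge is level. For $w\in W$, one of the edges $[0,w]$ and $[w,\mathbf 1]$ has length at least two, so $f(w)=f(0)=f(\mathbf 1)$. If $V_\alpha(f)=\{0,\mathbf 1\}$, it follows that $\alpha\mathbf 1=0$ and $\alpha w<0$ for all $w\in W$. Then $\beta=-\alpha$ contradicts Lemma 5. □

Consider a square with diagonals $[u,v]$ and $[p,q]$. We call $[u,v]$ a *lower diagonal* if $f(u)+f(v)<f(p)+f(q)$. The lower diagonals are precisely the edges of $f$ of length two. If the two sums are equal, we call the square *modular*.

We call a three-dimensional face *forbidden* if there are a vertex $u$ of the face and a number $t$ such that, within the face:

- $f(u)<t$;
- the three neighbors of $u$ and the vertex opposite to $u$ have value $t$;
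- the remaining three vertices have values larger than $t$.

**Theorem 7** *The function $f$ is exact if and only if the following conditions hold.*

- **(A1)** *Every lower diagonal is level.*
- **(A2)** *No three-dimensional face is forbidden.*

*Proof* ($\Rightarrow$) Condition (A1) follows from Proposition 2. In a forbidden face, the vertex opposite to $u$ is not a minimizer, yet its three neighbors have larger values. This contradicts Corollary 3, applied to the restriction.

($\Leftarrow$) Suppose that $f$ has a bad edge, and choose a shortest one. After restricting and complementing, it is $[0,\mathbf 1]$ with $f(0)<f(\mathbf 1)$. By (A1), $n\ge3$. By minimality, $f$ is exact on every proper face.

Let $w\in W$. The edges $[0,w]$ and $[w,\mathbf 1]$ lie in proper faces. Each therefore has length one, or has length two and is level. They cannot both be level. Hence $n=3$, and for some $i$, either

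$$w=e_i\ \text{ and }\ f(w)=f(\mathbf 1),\qquad\text{or}\qquad w=\mathbf 1-e_i\ \text{ and }\ f(w)=f(0).$$

Because $[0,\mathbf 1]$ is an edge, any other representation of the center as a convex combination of vertices has a larger average value. In particular,

$$f(e_i)+f(\mathbf 1-e_i)>f(0)+f(\mathbf 1). \tag{4}$$

So $W$ contains at most one of $e_i$ and $\mathbf 1-e_i$. Lemma 5 forces $|W|\ge3$, so $W$ contains exactly one of them for each $i$. If it contained $e_i$ and $\mathbf 1-e_j$ with $i\ne j$, then $\beta=e_i-e_j$ would contradict Lemma 5. Two cases remain.

In the first case, $W=\{\mathbf 1-e_1,\mathbf 1-e_2,\mathbf 1-e_3\}$. These three vertices and $0$ all have value $f(0)$, and their average is the center. This is impossible, since $\check f$ equals $(f(0)+f(\mathbf 1))/2>f(0)$ there.

In the second case, $W=\{e_1,e_2,e_3\}$, and these vertices have value $t=f(\mathbf 1)$. By (4), $f(e_i+e_j)>f(0)$ for $i\ne j$. By (A1), $[0,e_i+e_j]$ is then not a lower diagonal, so $f(e_i+e_j)\ge2t-f(0)>t$. The cube is thus forbidden, contradicting (A2). □

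**Example 8** The function $x_1+x_2+x_3-2x_1x_2x_3$ satisfies (A1) and violates (A2), so squares alone do not decide exactness. On the other hand, a function that vanishes at the vertices of even weight and is nonnegative at the others satisfies both conditions. The exact functions therefore contain a cone of dimension $2^{n-1}$. The same cone appears in [4, Theorem 5.2]. □

Exactness also has an algorithmic consequence: Dantzig's ratio rule for continuous knapsack problems [5] remains correct.

**Proposition 9** *Let $f$ be exact, let $S(f,d)\ne\emptyset$, and let $c$ have no zero entry. Start at the vertex $v$ maximizing $cx$. While $f(v)>d$, choose a neighbor $w$ with $f(w)<f(v)$ that minimizes $(cv-cw)/(f(v)-f(w))$, and move to $w$, stopping early if $f$ reaches $d$. This procedure maximizes $cx$ over $S(f,d)$ in at most $n$ moves.*

*Proof* We maintain $\lambda\ge0$ such that the current point maximizes $cx-\lambda f(x)$ over $H$, starting with $\lambda=0$. If $f(v)>d$, a suitable neighbor $w$ exists by Corollary 3. Its ratio $\lambda'$ is at least $\lambda$, and it is positive because $cv\ne cw$.

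Every edge $[v,w']$ of $f$ satisfies $c(w'-v)\le\lambda'(f(w')-f(v))$. If $f(w')\ge f(v)$, this follows from the same inequality for $\lambda$. Otherwise $w'$ is a neighbor of $v$, and it follows from the choice of $w$. By (F3) and (1), all of $[v,w]$ maximizes $cx-\lambda'f(x)$ over $H$.

At termination the point is feasible, and either $\lambda=0$ or $f=d$. The point is therefore optimal. Each move decreases $cx$, so no coordinate is changed twice. □

## 3 Classification of exact functions

In this section, we turn the local test into a global description. Sect. 3.1 treats arbitrary multilinear functions, and Sect. 3.2 treats three special cases.

### 3.1 Concordant delta-matroids

Following Bouchet [3], a nonempty set $D\subseteq V$ is a *delta-matroid* if it has the following exchange property. Whenever $p,q\in D$ and $p_i\ne q_i$, there is an index $j$ with $p_j\ne q_j$, possibly $j=i$, such that flipping the coordinates of $p$ in the set $\{i,j\}$ gives a point of $D$. We write $\delta_D(v)$ for the Hamming distance from $v\in V$ to $D$.

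**Definition 10** Let $D_1,\dots,D_m$ be delta-matroids with distance functions $\delta_1,\dots,\delta_m$. The sequence is *concordant* if, for all neighbors $u,v$ and all $k<m$,

$$\delta_{k+1}(v)-\delta_{k+1}(u)\in\{0,\ \delta_k(v)-\delta_k(u)\}.$$

The name is borrowed from the theory of flag matroids [2]. We need one lemma for each direction of the classification.

**Lemma 11** *Let $D$ be a delta-matroid and let $\delta_D(u)<\delta_D(v)$. Then $\delta_D(v)$ can be decreased by flipping a coordinate in which $v$ differs from $u$.*

*Proof* Let $I=\{i\mid u_i\ne v_i\}$, and let $p\in D$ be nearest to $u$. Among the points of $D$ nearest to $v$, let $q$ be closest to $p$. If $q_i\ne v_i$ for some $i\in I$, we are done.

Otherwise, $q$ differs from $v$ in $\delta_D(v)$ coordinates outside $I$, while $p$ differs from $v$ in at most $\delta_D(u)$ such coordinates. Hence $q_i\ne v_i=p_i$ for some $i$. Apply the exchange property to $q$, $p$ and $i$. The resulting point of $D$ is closer to $p$ than $q$ is, and no farther from $v$. This contradicts the choice of $q$. □

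The second lemma shows that the increments of an exact function can be rescaled nonlinearly without losing exactness.

**Lemma 12** *Let $f$ be exact, and let $\theta:\mathbb R\to\mathbb R$ be odd and nondecreasing. There is a function $g$, unique up to an additive constant, such that*

$$g(v)-g(u)=\theta\big(f(v)-f(u)\big)\quad\text{for all neighbors } u,v. \tag{5}$$

*The function $g$ is exact. Moreover, $V_\alpha(f)\subseteq V_{\theta(\alpha)}(g)$ for every $\alpha$, where $\theta$ is applied coordinatewise.*

*Proof* The squares generate the cycle space of the graph of $H$. For existence, it therefore suffices that the prescribed increments sum to zero around each square. If a square is modular for $f$, opposite sides have equal increments, and this remains true after applying $\theta$. Otherwise, the square has a level lower diagonal $[u,v]$. Let $p$ and $q$ be its other vertices, and put $a=f(p)-f(u)$ and $b=f(q)-f(u)$. The increments along $u,p,v,q,u$ are $a,-a,b,-b$, and their images sum to zero because $\theta$ is odd. Thus $g$ exists. Uniqueness follows from connectivity.

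In the first case, the square is modular for $g$. In the second case, $g(u)=g(v)$, and $a+b>0$ gives $\theta(a)+\theta(b)\ge0$. Consequently,

$$\text{every lower diagonal of } g \text{ is level for both } f \text{ and } g. \tag{6}$$

In particular, $g$ satisfies (A1).

Suppose that a face is forbidden for $g$, and choose coordinates on it so that $u=0$. Each $[e_i,\mathbf 1]$ is a lower diagonal of $g$, so $f(e_i)=f(\mathbf 1)$ by (6). Further, $f$ increases strictly along any cube edge along which $g$ does. The face is thus forbidden for $f$, a contradiction. By Theorem 7, $g$ is exact.

Finally, let $v\in V_\alpha(f)$ and let $[v,w]$ be an edge of $g$. By Proposition 6, there are two cases, in which $\epsilon,\epsilon'\in\{-1,1\}$.

- If $w=v+\epsilon e_i$, then $f(w)-f(v)\ge\epsilon\alpha_i$. Applying $\theta$ gives $g(w)-g(v)\ge\epsilon\theta(\alpha_i)$.
- If $w=v+\epsilon e_i+\epsilon'e_j$, then (6) gives $0=f(w)-f(v)\ge\epsilon\alpha_i+\epsilon'\alpha_j$. Hence $g(w)-g(v)=0\ge\epsilon\theta(\alpha_i)+\epsilon'\theta(\alpha_j)$.

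By (F3), $v\in V_{\theta(\alpha)}(g)$. □

**Theorem 13** *A multilinear function $f$ is exact if and only if*

$$f(v)=f_0+\sum_{k=1}^m\omega_k\,\delta_{D_k}(v)\quad\text{for all } v\in V, \tag{7}$$

*where $f_0\in\mathbb R$, $m\ge0$, the weights $\omega_k$ are positive, and $D_1,\dots,D_m$ is a concordant sequence of delta-matroids. In this case, $\operatorname{conv}S(f,d)$ is the set of $x\in H$ satisfying*

$$\sum_{k=1}^m\omega_k\big(s^kx-h_k(s^k)\big)\le d-f_0\quad\text{for all } s^1,\dots,s^m\in\{-1,0,1\}^n, \tag{8}$$

*where $h_k(s)=\max\{sp\mid p\in D_k\}$.*

*Proof* We write $\delta_k$ for $\delta_{D_k}$. For $t>0$, let $\theta_t(a)$ be the sign of $a$ if $|a|\ge t$, and zero otherwise. Constant functions correspond to $m=0$, so we assume that $f$ is not constant.

First, let $f$ be exact. Let $t_1<\dots<t_m$ be the positive values of $|f(v)-f(u)|$ over pairs of neighbors. Put $t_0=0$ and $\omega_k=t_k-t_{k-1}$. Let $g_k$ be given by Lemma 12 for $\theta_{t_k}$, normalized to have minimum zero, and let $D_k$ be its zero set in $V$. The functions $f$ and $\sum_k\omega_kg_k$ have the same increments, so they differ by a constant.

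The increments of $g_k$ lie in $\{-1,0,1\}$, so $g_k\le\delta_k$. By Corollary 3, every vertex outside $D_k$ has a neighbor at which $g_k$ is smaller by one. Hence $g_k=\delta_k$.

The polytope $\operatorname{conv}D_k$ is a cell of $g_k$, so its edges have length at most two. This implies the exchange property by a known argument [2], which we recall. For $p,q\in D_k$, write $q-p$ as a positive combination of edge directions at $p$. In each coordinate, these directions cannot have opposite signs. Their supports therefore lie in the support of $q-p$ and cover it. An edge whose support contains $i$ gives the required exchange. Concordance follows from (5), because the thresholds increase. This proves (7).

Second, assume (7). We verify (A1). Let $[u,v]$ be a lower diagonal of $f$ in a square with other vertices $p$ and $q$. It is then a lower diagonal of some $\delta_k$. Suppose that $\delta_k(u)<\delta_k(v)$. By Lemma 11, one of $p,q$ has distance $\delta_k(v)-1$, while the other has distance at most $\delta_k(u)+1$. This contradicts that $[u,v]$ is a lower diagonal. By symmetry, $\delta_k(u)=\delta_k(v)$. We may therefore assume that

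$$\delta_k(p)=\delta_k(u)+1,\qquad \delta_k(q)\ge\delta_k(u).$$

For $l<k$, concordance gives $\delta_l(u)=\delta_l(p)-1=\delta_l(v)$. For $l>k$, concordance shows that $\delta_l$ does not decrease from $u$ or $v$ to $p$ or $q$. Lemma 11 then gives $\delta_l(u)=\delta_l(v)$. Thus $f(u)=f(v)$.

To verify (A2), observe that the increments of $f$ and $\delta_1$ have the same signs. Suppose that a face is forbidden, and let $v$ be opposite to $u$ in it. The neighbors of $u$ in the face have distance $\delta_1(u)+1$, and those of $v$ have distance $\delta_1(u)+2$. Moreover, $\delta_1(v)=\delta_1(u)+1$. This contradicts Lemma 11. By Theorem 7, $f$ is exact.

It remains to derive (8) from (7). For $s\in\{-1,0,1\}^n$ and $v\in V$, comparison with a nearest point of $D_k$ gives

$$sv-h_k(s)\le\delta_k(v). \tag{9}$$

Hence each function $\ell(x)=f_0+\sum_k\omega_k(s^kx-h_k(s^k))$ underestimates $\check f$.

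Put $t_k=\omega_1+\dots+\omega_k$. By concordance, $g=\delta_k$ satisfies (5) with $\theta=\theta_{t_k}$. Given $\alpha$, choose $s^k=\theta_{t_k}(\alpha)$. By Lemma 12, every $v\in V_\alpha(f)$ minimizes $\delta_k(v)-s^kv$ over $V$. Comparing with the points of $D_k$ gives $\delta_k(v)-s^kv\le-h_k(s^k)$, so (9) is tight. Thus $\ell=\check f$ on the cell $\operatorname{conv}V_\alpha(f)$. It follows that $\check f$ is the maximum of the functions $\ell$, and (8) describes $R(f,d)=\operatorname{conv}S(f,d)$. □

### 3.2 Monotone functions, bilinear functions and equations

We identify subsets of $N$ with vertices and write $x(J)=\sum_{i\in J}x_i$. A matroid with rank function $r$ has *nullity* $|J|-r(J)$. It is a *quotient* of a matroid with rank function $r'$ if $r(J\cup i)-r(J)\le r'(J\cup i)-r'(J)$ for all $J$ and $i$; see [13].

**Corollary 14** *A nondecreasing multilinear function $f$ is exact if and only if*

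$$f(J)=f(\emptyset)+\sum_{k=1}^m\omega_k\big(|J|-r_k(J)\big)\quad\text{for all } J\subseteq N,$$

*where the $\omega_k$ are positive and the $r_k$ are rank functions of matroids, each a quotient of the next. In this case, $\operatorname{conv}S(f,d)$ is the set of $x\in H$ satisfying*

$$\sum_{k=1}^m\omega_k\big(x(J_k)-r_k(J_k)\big)\le d-f(\emptyset)\quad\text{for all } J_1,\dots,J_m\subseteq N.$$

*Proof* Let $f$ be exact and nondecreasing. In (7), each $\delta_k$ is exact and nondecreasing, and vanishes at $\emptyset$. A lower diagonal of $\delta_k$ joining $J$ and $J\cup\{i,j\}$ would be level. By monotonicity, $\delta_k$ would then be constant on the square, a contradiction. Hence $\delta_k$ is supermodular. The function $r_k(J)=|J|-\delta_k(J)$ is thus submodular, vanishes at $\emptyset$ and has increments in $\{0,1\}$. It is therefore a matroid rank function.

Conversely, the independent sets of a matroid form a delta-matroid whose distance function is the nullity. For nullity functions, concordance is precisely the quotient condition. Finally, $h_k(s)=r_k(\{i\mid s_i=1\})$, so replacing entries $-1$ by $0$ only strengthens (8). □

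**Example 15** Consider $RB$ with $0=a_0<a_1\le\dots\le a_n$. The $k$th matroid has circuits $\{x_j,y_j\}$ for $j\ge k$, and its weight is $a_k-a_{k-1}$, with zero weights omitted.

For an example with overlapping terms, let $N$ be the seven points of the Fano plane, and let

$$f(x)=\sum_{L\text{ a line}}\ \prod_{i\notin L}x_i.$$

Each variable occurs in four of the seven terms. The value $f(J)$ counts the lines containing $N\setminus J$. It equals $2^\nu-1$, where $\nu\in\{0,1,2,3\}$ is the nullity of $J$ in the dual Fano matroid. We have $2^\nu-1=\nu+(\nu-1)^++2(\nu-2)^+$. The functions $\nu$, $(\nu-1)^+$ and $(\nu-2)^+$ are the nullities of this matroid and its first two elongations, which form a chain of quotients. Hence $f$ is exact. □

In degree two, the only overlaps allowed are complete graphs with uniform weights.

**Corollary 16** *A multilinear function of degree at most two is exact if and only if, after complementing some variables, it has the form*

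$$f_0+\sum_{B\in\mathcal B}\Big(q_B\sum_{i<j,\ i,j\in B}x_ix_j+b_B\sum_{i\in B}x_i\Big),$$

*where $\mathcal B$ is a partition of $N$, $q_B\ge0$ and $b_B\in\mathbb R$.*

*Proof* In this degree, (A1) implies (A2). Indeed, under (A1) the three highest vertices of a forbidden face have values at least $2t-f(u)$. The values on the parity class of $u$ then sum to more than $4t$, while those on the other class sum to $4t$. These sums are equal for a function of degree at most two.

Put $\sigma_i=2x_i-1$, and write $f=\text{const}+\sum_{i<j}Q_{ij}\sigma_i\sigma_j+\sum_ic_i\sigma_i$ with $Q$ symmetric. Suppose that $Q_{ij}\ne0$ has sign $\epsilon$. In each square with directions $i$ and $j$, the lower diagonal is $\sigma_j=-\epsilon\sigma_i$. All these diagonals are level if and only if

$$c_i=\epsilon c_j\quad\text{and}\quad Q_{ik}=\epsilon Q_{jk}\ \text{ for all } k\ne i,j. \tag{10}$$

Under (10), each component of the support graph of $Q$ is complete. In a component, fix a node $i$ and complement variables so that $Q_{ij}>0$ for all its other nodes $j$. Then (10) makes all linear coefficients in the component equal, and all quadratic coefficients equal. Conversely, functions of the stated form satisfy (10). □

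For equations, the condition that no two terms share a variable becomes necessary, once the cube is centered at the origin. Let $\hat f$ denote the concave envelope of $f$.

**Corollary 17** *A multilinear function $f$ satisfies*

$$\operatorname{conv}\{x\in H\mid f(x)=d\}=\{x\in H\mid\check f(x)\le d\le\hat f(x)\}\quad\text{for all } d \tag{11}$$

*if and only if $f=f_0+\sum_Bq_B\prod_{i\in B}(2x_i-1)$ for pairwise disjoint sets $B$ and real coefficients $q_B$.*

*Proof* We first show that (11) holds if and only if $f$ and $-f$ are both exact. If either has a bad edge, the point $z$ constructed in the first part of the proof of Proposition 2 violates (11). For the converse, the right-hand set in (11) is the slice at height $d$ of $G=\operatorname{conv}\{(v,f(v))\mid v\in V\}$. Its extreme points lie at vertices or on nonhorizontal edges of $G$. Each edge of $G$ projects to an edge of $f$, an edge of $-f$, or a cube edge. If both functions are exact, all nonhorizontal edges project to cube edges, and (11) follows.

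A single centered monomial of either sign satisfies (A1) and (A2). Sufficiency therefore follows from Corollary 3.

For necessity, let $f$ and $-f$ be exact. Every nonmodular square has two level diagonals. We call such a square *twisted*. Opposite sides of a square have equal increments if it is modular, and opposite increments if it is twisted. Hence the absolute increment in direction $i$ is a constant $\gamma_i$. A twisted square with directions $i$ and $j$ has $\gamma_i=\gamma_j>0$.

Suppose that such a square is opposite to a modular square in a three-dimensional face with third direction $k$. If $\gamma_k\ne\gamma_i$, the other four squares are modular. The values on the two opposite squares then differ by a constant, which is impossible. So we may normalize $\gamma_i=\gamma_j=\gamma_k=1$ and give the twisted square the values $(0,1,0,1)$ in cyclic order. Up to symmetry, the modular square has the values $(-1,0,1,0)$ or $(1,0,1,2)$. The face is forbidden for $f$ in the first case, and for $-f$ in the second.

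Whether a square is twisted therefore depends only on its two directions. In the coordinates $\sigma_i=2x_i-1$, the derivative $\partial f/\partial\sigma_i$ is consequently a constant times $\prod_j\sigma_j$, where $j$ ranges over the directions twisted with $i$. Thus $\sigma_i$ occurs in at most one monomial of $f$. □

## 4 Lower bounds for functions that are not exact

When the envelope does not give the hull, one might hope to repair it with a small number of additional inequalities or variables. We now show that every failure of exactness rules this out for the corresponding knapsack sets.

Fix a multilinear function $\varphi$ on $[0,1]^p$ with rational coefficients. For positive integers $a_1,\dots,a_n$ and rational $d$, define

$$K_\varphi(a,d)=\Big\{(x^1,\dots,x^n)\in([0,1]^p)^n\ \Big|\ \sum_{j=1}^na_j\varphi(x^j)\le d\Big\}.$$

The set $RB$ corresponds to $\varphi(x,y)=xy$. The size of a linear extended formulation is its number of inequalities. The size of a semidefinite one is the order of its matrix inequality. We use two known results on stable set polytopes.

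- There is an infinite family of bounded-degree graphs whose stable set polytopes require linear formulations of size $2^{\Omega(\nu/\log\nu)}$, where $\nu$ is the number of nodes [7].
- There is an infinite family of graphs whose stable set polytopes require semidefinite formulations of size $2^{\nu^{\Omega(1)}}$ [10].

**Theorem 18** *Let $\varphi$ be a fixed rational multilinear function.*

1. *If $\varphi$ is exact, then every set $\operatorname{conv}K_\varphi(a,d)$ is described by the bounds and $\sum_ja_j\check\varphi(x^j)\le d$. It has a linear extended formulation of size $O(n)$.*
2. *If $\varphi$ is not exact, then linear optimization over $K_\varphi(a,d)$, with data encoded in binary, is NP-hard. For infinitely many $n$, some set $\operatorname{conv}K_\varphi(a,d)$ has no linear extended formulation of size less than $2^{\Omega(n/\log n)}$. The same holds for semidefinite formulations with the bound $2^{n^{\Omega(1)}}$. In both cases, $d$ and each $a_j$ have $O(n)$ bits.*

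*Proof* Part 1 follows from Corollary 3. The envelope of a separable sum is the sum of the envelopes, and the epigraph of $\check\varphi$ is a fixed polyhedron.

For Part 2, let $[u,v]$ be a bad edge of $\varphi$, and choose rational $\alpha$ and $\mu$ as in (2). Given $a$ and an integer $b$, put

$$d=\varphi(u)\sum_ja_j+b\,\big(\varphi(v)-\varphi(u)\big).$$

Every point of $K_\varphi(a,d)$ satisfies

$$\sum_ja_j\,\alpha x^j\ \le\ \sum_ja_j\big(\varphi(x^j)-\mu\big)\ \le\ d-\mu\sum_ja_j. \tag{12}$$

By (2), the first inequality is tight exactly when $x^j=u+z_j(v-u)$ for some $z\in\{0,1\}^n$. Since $\varphi(u)\ne\varphi(v)$, the second is then tight exactly when $az=b$. The outer inequality in (12) thus defines a face of $\operatorname{conv}K_\varphi(a,d)$ that is affinely isomorphic to

$$Z(a,b)=\operatorname{conv}\{z\in\{0,1\}^n\mid az=b\}.$$

Deciding whether the bound in (12) is attained is therefore the subset-sum problem. This proves NP-hardness.

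For the size bounds, we use the encoding of Pokutta and Van Vyve [14]. The stable sets of a graph are the projections of the 0–1 solutions of

$$z_i+z_j+z_{ij}=1\ \text{ for each edge } ij,\qquad z_i+z_i'=1\ \text{ for each node } i.$$

Multiply these equations by $1,4,4^2,\dots$ and add them. Each left-hand side is at most three, so no carries occur. The resulting equation $az=b$ has the same 0–1 solutions, and its coefficients are positive integers with $O(n)$ bits. Here $n$ equals $2\nu$ plus the number of edges.

The stable set polytope is thus an affine image of an exposed face of $\operatorname{conv}K_\varphi(a,d)$. Adding an equation and taking an affine image do not increase the size of a formulation. The two cited bounds now apply, since $n=\Theta(\nu)$ for bounded-degree graphs and $n=O(\nu^2)$ in general. □

**Example 19** By Example 4, Part 2 applies to the constraint $\sum_ja_jx_j(y_j+z_j)\le d$. All its coefficients are positive, and no variable occurs in more than two terms. By Corollary 16, adding the third product $a_jy_jz_j$ to every block restores exactness and a formulation of linear size. □

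Theorem 18 concerns exact descriptions. We finish by determining how large the numerical loss can be for nonnegative coefficients. The upper bound restores feasibility by shrinking a point, a device also used for quadratic packing constraints in [9].

**Theorem 20** *Let $k\ge2$ and $\kappa_k=1+(k-1)^{k-1}/k^k$. If a multilinear function $f$ has nonnegative coefficients and all its terms have degree at least $k$, then*

$$R(f,d)\subseteq\kappa_k\operatorname{conv}S(f,d)\quad\text{for all } d\ge0.$$

*No smaller constant is valid in all dimensions, even for functions that are homogeneous of degree $k$.*

*Proof* The maximum of $1-\tau^k+\tau^{k-1}$ over $[0,1]$ is $\kappa_k$, attained at $\tau=1-1/k$. Let $z$ be an extreme point of $R(f,d)$. If $z\in V$, then $z\in S(f,d)$. Otherwise $z$ has the form (3). Then $u\in S(f,d)$ and $\lambda f(v)\le d$. With $\tau=\lambda^{1/k}$, we get $f(\tau v)\le\tau^kf(v)\le d$. Now

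$$z=(1-\tau^k)\,u+\tau^{k-1}(\tau v)$$

is a nonnegative combination of feasible points with total weight at most $\kappa_k$. Since $0\in S(f,d)$, the inclusion follows in both cases.

For sharpness, fix $\tau=1-1/k$ and $n\ge k$. Let $E_j$ be the elementary symmetric polynomial of degree $j$ in $x_1,\dots,x_n$, and put

$$f(x_0,x)=\frac{E_k(x)}{\binom nk}+n\,x_0E_{k-1}(x),\qquad d=\tau^k.$$

We maximize $\tau x_0+\bar x$, where $\bar x=\frac1n\sum_{i=1}^nx_i$. The vertices $(1,0)$ and $(0,\mathbf 1)$ have $f$-values $0$ and $1$. Their combination with weights $1-d$ and $d$ lies in $R(f,d)$ and has objective value $\tau\kappa_k$.

Now let $(x_0,x)\in S(f,d)$, and let $Y=X_1+\dots+X_n$ with $X$ as in (1). Then $E_j(x)=\mathbb E\binom Yj$. We have

$$\binom Yk\Big/\binom nk\ge\Big(\frac{(Y-k)^+}{n}\Big)^k,\qquad \binom Y{k-1}\ge Y-k+2.$$

The first bound and Jensen's inequality give $\bar x\le\tau+k/n$. If $\bar x\ge k/n$, the second bound gives $E_{k-1}(x)\ge1$, and hence $x_0\le1/n$. If $\bar x<k/n$, we use $x_0\le1$. In either case, the objective value is at most $\tau+(k+1)/n$. Letting $n\to\infty$ proves the claim. □

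In particular, the worst-case factor for bilinear forms with nonnegative coefficients is exactly $5/4$.

## 5 Conclusion

We have determined how far the convex hull result of [15] for continuous bilinear knapsack sets extends among multilinear constraints on the unit cube. It holds for all right-hand sides precisely for the functions built from concordant delta-matroids. For positively weighted disjoint copies of a fixed rational block, the same condition separates hulls with linear-size formulations from hulls with no polynomial-size linear or semidefinite formulation.

Two questions remain open. The first is whether the lifted cover inequalities of [15] have closed-form analogues when some variables of an exact constraint are binary. The second is whether a function whose envelope relaxation is nearly tight at every right-hand side must be close to an exact function.

## References

1. Boland, N., Dey, S.S., Kalinowski, T., Molinaro, M., Rigterink, F.: Bounding the gap between the McCormick relaxation and the convex hull for bilinear functions. Math. Program. **162**, 523–535 (2017)
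2. Borovik, A.V., Gelfand, I.M., White, N.: Coxeter Matroids. Birkhäuser, Boston (2003)
3. Bouchet, A.: Greedy algorithm and symmetric matroids. Math. Program. **38**, 147–159 (1987)
4. Cheung, N., Chin, T., Liu, G., Vinzant, C.: Valuated delta matroids and principal minors of Hermitian matrices. arXiv:2507.16275 (2025)
5. Dantzig, G.B.: Discrete-variable extremum problems. Oper. Res. **5**, 266–288 (1957)
6. De Loera, J.A., Rambau, J., Santos, F.: Triangulations: Structures for Algorithms and Applications. Springer, Berlin (2010)
7. Göös, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. SIAM J. Comput. **47**, 241–269 (2018)
8. Kim, J., Tawarmalani, M., Richard, J.-P.P.: Convexification of permutation-invariant sets and an application to sparse principal component analysis. Math. Oper. Res. **47**, 2547–2584 (2022)
9. Klimm, M., Pfetsch, M.E., Raber, R., Skutella, M.: Packing under convex quadratic constraints. Math. Program. **192**, 361–386 (2022)
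10. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proceedings of the 47th ACM Symposium on Theory of Computing, pp. 567–576 (2015)
11. Luedtke, J., Namazifar, M., Linderoth, J.: Some results on the strength of relaxations of multilinear functions. Math. Program. **136**, 325–351 (2012)
12. McCormick, G.P.: Computability of global solutions to factorable nonconvex programs: Part I. Math. Program. **10**, 147–175 (1976)
13. Oxley, J.: Matroid Theory, 2nd edn. Oxford University Press, Oxford (2011)
14. Pokutta, S., Van Vyve, M.: A note on the extension complexity of the knapsack polytope. Oper. Res. Lett. **41**, 347–350 (2013)
15. Richard, J.-P.P., Tawarmalani, M.: Lifting inequalities: a framework for generating strong cuts for nonlinear programs. Math. Program. **121**, 61–104 (2010)
16. Rikun, A.D.: A convex envelope formula for multilinear functions. J. Global Optim. **10**, 425–437 (1997)
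17. Santana, A., Dey, S.S.: The convex hull of a quadratic constraint over a polytope. SIAM J. Optim. **30**, 2983–2997 (2020)
18. Shioura, A.: Matroid rank functions and discrete concavity. Jpn. J. Ind. Appl. Math. **29**, 535–546 (2012)
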